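# Inadmissibility of Confidence Bands in Post-selection Conformal Prediction: Gaining Precision without Trading Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction sets remain valid under a data-dependent miscoverage level if they are calibrated with a confidence band for the distribution function of the score. The standard bands attach fixed limits to each rank. Once such a band is exactly calibrated, narrowing it at one threshold would seem to require widening it at another. We show that it does not. Under a mild regularity condition, every such band is dominated by an explicit band that is valid for all distributions and strictly narrower at every threshold, for every sample without ties. For one-sided PAC guarantees, a corresponding improvement exists with only two levels. Finally, for all large calibration sizes, we construct a randomized band that is valid without approximation and is never wider than the exact Kolmogorov–Smirnov band. It is narrower by a constant factor near any prescribed score distribution.

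## 1 Introduction

### 1.1 Conformal inference with a data-dependent level

Split conformal prediction fits a non-conformity score $s(\cdot)$ on training data and reports one of the sets $C(t)=\{z:s(z)\le t\}$. We condition on the training data throughout. The coverage of $C(t)$ is then $F(t)$, where $F$ is the cumulative distribution function (CDF) of the score. We observe IID calibration scores $S_1,\dots,S_n\sim F$.

Sarkar and Kuchibhotla (2023) observed that a confidence band for $F$ lets an analyst choose the miscoverage level $\alpha$ after seeing the data. One reports the smallest set whose lower confidence limit reaches $1-\alpha$. With probability at least $1-\delta$, all these sets have their stated coverage. This is the *simultaneous $\delta$-PAC guarantee*. The width of the band determines how precisely the coverage of the chosen set is known.

### 1.2 Different types of bands

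Let $N(t)=\#\{i:S_i\le t\}$ and $\widehat F=N/n$.

**Definition 1.1 (Rank band).** A rank band has the form $t\mapsto[\ell_{N(t)},u_{N(t)}]$, for constants $0=\ell_0\le\dots\le\ell_n$ and $u_0\le\dots\le u_n=1$ with $\ell_i<u_{i-1}$ for $1\le i\le n$. We call $[\ell_i,u_i]$ its $i$-th *piece*.

Examples are the Dvoretzky–Kiefer–Wolfowitz (DKW) band (Massart, 1990), the Berk–Jones band (Owen, 1995) and the band of Dümbgen and Wellner (2023). The Kolmogorov–Smirnov (KS) band is the exactly calibrated version of the DKW band.

### 1.3 Limitations of rank bands

Sarkar and Kuchibhotla remark that no single band is optimal, since width saved at one point tends to reappear elsewhere. This raises a more basic question.

> Is a rank band at least undominated? Or can an equally valid band be narrower at every threshold and for every sample?

We show that such bands exist. They compare the calibration scores with a reference distribution chosen in advance, and they remain valid however wrong the reference is.

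**Organization.** Section 2 formulates the problem. Section 3 reviews earlier work and gives two constructions with their guarantees. Section 4 concludes. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Validity and domination

A band is a data-dependent family of intervals $[L(t),L'(t)]$, $t\in\mathbb R$. It is *valid at level $1-\delta$* if, for every CDF $F$,
$$\mathbb P_F\big(L(t)\le F(t)\le L'(t)\ \text{ for all }t\big)\ge1-\delta .$$
Every valid band yields simultaneous $\delta$-PAC sets. One valid band *dominates* another if it is never wider, at any threshold or sample, and is narrower with positive probability under some $F$. A dominated band is *inadmissible*.

### 2.2 Rank bands and their faces

Write $S_i=Q(U_i)$, where $Q$ is the left-continuous quantile function of $F$ and the $U_i$ are IID uniform. Let $V_1<\dots<V_n$ be the ordered $U_i$, with $V_0=0$ and $V_{n+1}=1$.

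If $N(t)=i$, then $V_i\le F(t)\le V_{i+1}$. A band with pieces $[\widehat\ell_i,\widehat u_i]$, possibly data-dependent, and with $\widehat\ell_0=0$, $\widehat u_n=1$, therefore covers $F$ whenever
$$\widehat\ell_i\le V_i\le\widehat u_{i-1},\qquad 1\le i\le n. \tag{1}$$
For a rank band, these $2n$ constraints define a polytope $K$ in the ordered simplex. The exact confidence level of the band is $\mathbb P(K):=\mathbb P(V\in K)$.

Piece $i$ has a lower face $\{v\in K:v_i=\ell_i\}$ and an upper face $\{v\in K:v_{i+1}=u_i\}$. Let $\sigma_i^-$ and $\sigma_i^+$ be $n!$ times $(n-1)$-dimensional Lebesgue measure on these faces. Write $m_i^\pm$ for their masses, and $\mu_i^\pm=\sigma_i^\pm/m_i^\pm$ when the mass is positive. The masses do not depend on $F$. They are the rates at which $\mathbb P(K)$ decreases when the corresponding limits are tightened.

**Example 2.1 (Reference distributions).** A fitted model often supplies its own reference. If the model is correct, the regression score of Chernozhukov et al. (2021) is uniform on $[0,1/2]$, and the classification score of Romano et al. (2020) is uniform on $[0,1]$.

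## 3 Methods

### 3.1 Admissibility: literature review

Work on sharper CDF bands has concentrated on the constants $\ell_i,u_i$. Frey (2008) optimizes them, Dümbgen and Wellner (2023) obtain optimal rates, and Reeve (2024) gives a local refinement of the DKW inequality. The simultaneous conformal bounds of Bates et al. (2023), Gazin et al. (2024) and Song et al. (2026) also rest on the distribution of ranks or uniform order statistics. Our first theorem applies even after the constants have been optimized.

For a normal mean in three or more dimensions, the usual confidence set can be improved by recentering (Brown, 1966; Joshi, 1967; Hwang and Casella, 1982).

The closest nonparametric results concern point estimation. Brown (1988) and Yu (1989) proved that best invariant estimators of a continuous CDF are inadmissible under integrated squared losses. Under the KS loss, the best invariant estimator is minimax (Yu and Phadia, 1992). We know of no earlier result showing that optimized rank bands are inadmissible.

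We borrow two ideas. Using the position of a fixed point among the order statistics comes from Brown (1988). The shrinkage expansion in Appendix B.3 follows the approach of Stein (1956) and Brown (1966).

### 3.2 Spacing method

Call a rank band *regular* if, for some $1\le j\le n-2$,
$$\ell_{j-1}<\ell_j<\ell_{j+1},\qquad u_j<u_{j+1}<u_{j+2},\qquad \ell_{j+2}<u_{j-1}. \tag{2}$$
So somewhere the limits must increase strictly while four consecutive pieces overlap.

The band $[\widehat F-\epsilon,\widehat F+\epsilon]\cap[0,1]$ is regular whenever $3/(2n)<\epsilon<1/2-1/n$. This includes the 95% DKW band for every $n\ge12$. The Berk–Jones and Dümbgen–Wellner bands are regular for all large $n$, because their central limits increase strictly and their central width is of order $n^{-1/2}$.

**Algorithm 1: Narrowing a rank band**

*Input:* a rank band, an index $j$ satisfying (2), a continuous strictly increasing CDF $G$, and $\eta>0$.

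1. If $m_i^+\ne m_i^-$ for some $i\in\{j,j+1\}$, choose one such $i$. Set $H=1$ and $\Delta_i=\eta\operatorname{sign}(m_i^+-m_i^-)$.
2. Otherwise set
$$H=G(S_{(j+2)})-G(S_{(j)}),\qquad \Delta_j=-\frac{\eta H}{m_j^-},\qquad \Delta_{j+1}=\frac{\eta H}{m_{j+1}^-}.$$
3. Set all other $\Delta_i$ to zero, and define
$$\widehat\ell_i=\ell_i+\Delta_i+\eta^2H\,\mathbf 1\{i\ge1\},\qquad \widehat u_i=u_i+\Delta_i-\eta^2H\,\mathbf 1\{i\le n-1\}.$$

*Output:* the band $[\widehat\ell_{N(t)},\widehat u_{N(t)}]$.

**Theorem 3.1 (Regular rank bands are inadmissible).** *For every regular rank band there is $\eta_0>0$, depending only on the band, such that the following hold for all $0<\eta\le\eta_0$ and all $G$.*

1. *The output of Algorithm 1 covers every $F$ with probability at least $\mathbb P(K)$. The inequality is strict for every continuous $F$.*
2. *The output is never wider than the input. For every sample without ties, it is strictly narrower at every $t$.*

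Step 1 handles bands that can be improved by changing their constants. The substance is Step 2, which pulls two pieces apart in proportion to an observed spacing. Samples that barely miss one of the two relaxed limits tend to have a longer spacing than samples that barely meet one of the two tightened limits. This holds for every $F$, so the move rescues more samples than it loses.

The PAC guarantee itself uses only lower limits. For a single fixed $\alpha$, the randomized order-statistic tolerance limit is uniformly most accurate (Lehmann and Romano, 2005, Section 3.8). With two levels there is already room for improvement.

**Theorem 3.2 (Two levels suffice).** *Let $\mathcal R\subseteq\{1,\dots,n\}$ contain ranks $j$ and $k\ge j+2$. Let $(\ell_i)_{i\in\mathcal R}$ be strictly increasing in $(0,1)$, and put $1-\delta=\mathbb P(V_i\ge\ell_i\text{ for all }i\in\mathcal R)$. For any positive weights $w_i$, there are data-dependent levels $\widehat\ell_i$ such that*
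$$\mathbb P_F\big(F(S_{(i)})\ge\widehat\ell_i\ \text{ for all }i\in\mathcal R\big)\ge1-\delta\qquad\text{for every }F,$$
*and $\sum_iw_i\widehat\ell_i>\sum_iw_i\ell_i$ for every sample without ties.*

Thus the same prediction sets can be certified at a higher weighted average coverage, even if the original levels were optimized for those weights.

### 3.3 Shrinkage method

The preceding theorems leave open whether the relative gain must vanish as $n\to\infty$. It need not. Let $\epsilon_n$ be the exact $1-\delta$ quantile of $\|\widehat F-F\|_\infty$ for continuous $F$. The KS band is $[\widehat F-\epsilon_n,\widehat F+\epsilon_n]\cap[0,1]$.

**Theorem 3.3 (A constant-factor improvement).** *For each $\delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every continuous CDF $F_0$, there is a randomized band such that:*

1. *it is valid at level $1-\delta$;*
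2. *it is no wider than the KS band, at every threshold, for every sample and every outcome of the randomization;*
3. *if $\|F-F_0\|_\infty\le n^{-1/2}$, then with probability at least $1-\delta$ its maximum width is at most $(1-c)\,2\epsilon_n$.*

A rank band cannot achieve this width. By Brownian bridge approximation and Anderson's inequality, rank bands of maximum width $(1-c)2\epsilon_n$ have asymptotic level strictly below $1-\delta$.

The construction shrinks the center of the band toward $F_0$ and switches the shrinkage off when the data disagree with $F_0$. Switching it off can lose a polynomially small amount of confidence at some distributions. A quantitative version of the spacing method recovers that loss, which is why parts 1 and 2 have no error term.

## 4 Conclusion

Exact calibration does not make a rank band admissible for post-selection conformal prediction. Regular rank bands can be narrowed everywhere at once, and the KS band can be improved to first order at any chosen distribution without being worsened at any other.

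The gains delivered by our proofs are small, and we have not optimized the constant $c$. The results concern the width of the band and the certified coverage. They do not say that every individual prediction set becomes smaller. It remains open to find the best $c$ and to extend Theorem 3.3 to the Dümbgen–Wellner band.

## Appendix A: Moving the faces of a rank band

Each $V_i$ has density at most $n$, and each pair of distinct order statistics has joint density at most $n^2$. In particular, $m_i^\pm\le n$. The reflection $v_i\mapsto1-v_{n+1-i}$ exchanges lower and upper faces, so the next lemma applies to both.

**Lemma A.1.** *Let $h(v)\in[0,\bar h]$ be measurable and not depend on $v_i$.*

*(a) We have $\mathbb P\big(V\in K,\ V_i<\ell_i+h(V)\big)\le\int h\,d\sigma_i^-+n^2\bar h^2$.*

*(b) Suppose $\bar h\le r\le\min(\ell_i,u_{i-1}-\ell_i)$. Consider the event that $\ell_i-h(V)\le V_i<\ell_i$ and all other constraints defining $K$ hold with slack at least $r$. Its probability is at least $\int h\,d\sigma_i^--2n^3r\bar h$.*

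*Proof.* (a) If $V_{i-1}\le\ell_i$, sliding $V_i$ down to $\ell_i$ gives a point of the face. By Fubini's theorem this case has probability at most $\int h\,d\sigma_i^-$. Otherwise both $V_{i-1}$ and $V_i$ lie in $[\ell_i,\ell_i+\bar h]$, which has probability at most $n^2\bar h^2$.

(b) Remove the points of the face at which $v_{i-1}>\ell_i-r$, or at which a constraint on another coordinate has slack below $r$. These are at most $2n-1$ conditions, each of $\sigma_i^-$-measure at most $n^2r$. From each remaining point, sliding $v_i$ down by any amount in $(0,h(v)]$ gives a point of the stated event. ∎

Taking $h$ constant shows that shifting piece $i$ by a small amount $a>0$, toward its face of larger mass, increases $\mathbb P(K)$ by at least
$$a\,|m_i^+-m_i^-|-3n^3a^2. \tag{3}$$

Now let $G:\mathbb R\to[0,1]$ be nondecreasing and left-continuous. Then $G\circ Q$ is also nondecreasing and left-continuous. Hence there is a measure $\nu$ on $(0,1)$, of mass at most one, with
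$$G(Q(y))-G(Q(x))=\nu[x,y),\qquad x\le y.$$

Fix $1\le j<k\le n-1$ with $m_j^\pm,m_k^\pm>0$, and set
$$H=G(S_{(k+1)})-G(S_{(j)})=\nu[V_j,V_{k+1}),\qquad a_i=\eta/m_i^-\quad(i=j,k).$$
The *$(j,k)$-move* shifts piece $j$ down by $a_jH$ and piece $k$ up by $a_kH$. It then tightens all $2n$ constraints by $\kappa H$, where $0\le\kappa\le\min(a_j,a_k)$. Define $\gamma=\gamma_1+\gamma_2+\gamma_3+\gamma_4$ by
$$\begin{aligned}
\gamma_1(p)&=\mu_k^-(V_j>p), &\gamma_2(p)&=\mu_k^+(V_j\le p)-\mu_j^+(V_j\le p),\\
\gamma_3(p)&=\mu_j^+(V_{k+1}\le p), &\gamma_4(p)&=\mu_j^-(V_{k+1}>p)-\mu_k^-(V_{k+1}>p).
\end{aligned}$$

**Lemma A.2.** *Each of $\gamma_1,\dots,\gamma_4$ is continuous and nonnegative. Put $r=a_j+a_k+\kappa$ and $\tau=\sum_{i\in\{j,k\}}|m_i^+/m_i^--1|$. If*
$$r\le\min(\ell_j,\ u_{j-1}-\ell_j,\ 1-u_k,\ u_k-\ell_{k+1}),$$
*then the moved band covers $F$ with probability at least*
$$\mathbb P(K)+\int_{[\ell_j,u_k)}\Big\{\eta\big(\gamma(p)-\tau\big)-6n^3(r^2+\kappa)\Big\}\,\nu(dp). \tag{4}$$

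*Proof.* In each probability defining $\gamma$, the coordinate being tested is not the one fixed by the face. It therefore has no atoms, which gives continuity.

Let $\mathcal A(x)$ be the volume of
$$\{v_1<\dots<v_j\le x:\ \ell_i\le v_i\le u_{i-1}\text{ for }i\le j\}.$$
Under both $\mu_j^+$ and $\mu_k^+$, the conditional probability of $\{V_j\le p\}$ given $V_{j+1}$ is $\min\{1,\mathcal A(p)/\mathcal A(V_{j+1})\}$. Thus
$$\gamma_2(p)=\int\min\Big\{1,\frac{\mathcal A(p)}{\mathcal A(v_{j+1})}\Big\}\,d\mu_k^+-\min\Big\{1,\frac{\mathcal A(p)}{\mathcal A(u_j)}\Big\}. \tag{5}$$
Since $v_{j+1}\le u_j$ on $K$, this is nonnegative. Reflection gives $\gamma_4\ge0$.

Put $I=[\ell_j,u_k)$, $\nu_0=\nu(I)$ and $H'=\nu(I\cap[V_j,V_{k+1}))$. Then $H'\le H\le1$ and $H'\le\nu_0$, with $H'=H$ on $K$.

*Losses.* The function $H'$ depends on neither $V_{j+1}$ nor $V_k$. Apply Lemma A.1(a) to the constraints $V_{j+1}\le u_j$ and $V_k\ge\ell_k$. On $K$, every other constraint is tightened by at most $\kappa\nu_0$. So the probability that $V\in K$ but (1) fails is at most
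$$a_j\int H'd\sigma_j^++a_k\int H'd\sigma_k^-+2n^2(r^2+\kappa)\nu_0 .$$

*Gains.* Apply Lemma A.1(b) to the lower face of piece $j$, with $h=(a_j-\kappa)\nu(I\cap[0,V_{k+1}))$. On the resulting event $V_j<\ell_j$, so $h\le(a_j-\kappa)H$ and the new lower constraint on $V_j$ holds. The other constraints move by at most $r$, so (1) holds.

Argue in the same way at the upper face of piece $k$, with $h=(a_k-\kappa)\nu(I\cap[V_j,1])$. The two events are disjoint and lie outside $K$. Their total probability is at least
$$a_j\int H'd\sigma_j^-+a_k\int H'd\sigma_k^+-(4n^3r^2+2n\kappa)\nu_0 .$$

Finally, $H'=\int_I\mathbf 1_{E_p}\,\nu(dp)$, where $E_p=\{V_j\le p<V_{k+1}\}$. For $p\in I$, the event $V_j\le p$ is certain under $\mu_j^-$, and $V_{k+1}>p$ is certain under $\mu_k^+$. Therefore
$$(\mu_j^--\mu_k^-)(E_p)=\gamma_1(p)+\gamma_4(p),\qquad(\mu_k^+-\mu_j^+)(E_p)=\gamma_2(p)+\gamma_3(p).$$
Subtract the losses from the gains. Replacing $a_i\sigma_i^+$ by $\eta\mu_i^+$ for $i=j,k$ costs at most $\eta\tau\nu_0$, and (4) follows. ∎

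## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

Every piece is shortened by at least $\eta^2H$, and $H>0$ when there are no ties. This proves part 2.

If Step 1 applies, the shift gains a positive multiple of $\eta$ by (3), while the narrowing costs at most $2n^2\eta^2$. Part 1 follows for small $\eta$.

Otherwise the algorithm is the $(j,j+1)$-move with $\kappa=\eta^2$ and $\tau=0$. The four masses are positive by (2): on each face, one may place the earlier coordinates just above their lower limits and the later ones just below their upper limits.

We claim that $\gamma>0$ on $[\ell_j,u_{j+1}]$. At the endpoints, $\gamma_1(\ell_j)=\gamma_3(u_{j+1})=1$.

The function $\mathcal A$ vanishes at $\ell_j$, increases strictly on $[\ell_j,u_{j-1}]$, and is constant afterwards. Since $\ell_{j+1}<u_{j-1}$, the event $V_{j+1}<u_{j-1}$ has positive $\mu_{j+1}^+$-probability. By (5), $\gamma_2>0$ on $(\ell_j,u_{j-1})$. By reflection, $\gamma_4>0$ on $(\ell_{j+2},u_{j+1})$. These two intervals overlap by (2), which proves the claim.

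By continuity, $\gamma\ge\gamma_0>0$ on $[\ell_j,u_{j+1}]$. The gain in (4) is therefore at least
$$(\eta\gamma_0-C\eta^2)\,\nu[\ell_j,u_{j+1}),$$
where $\gamma_0$ and $C$ depend only on the band. For small $\eta$ this is nonnegative for every $F$. If $F$ is continuous, then $G\circ Q$ is strictly increasing and the gain is positive. ∎

### B.2 Proof of Theorem 3.2

Define $K$ using $u_i\equiv1$ and $\ell_i=0$ for $i\notin\mathcal R$. Lemma A.1 still applies, since its proof did not use monotonicity of the limits. Because $F(S_{(i)})\ge V_i$, it suffices to bound the probability that $V_i\ge\widehat\ell_i$ for all $i\in\mathcal R$. We change only $\ell_j$ and $\ell_k$, and we drop the superscript from $m_i^-$ and $\mu_i^-$. Both $m_j$ and $m_k$ are positive.

Suppose $m_j/w_j>m_k/w_k$. Lower $\ell_j$ by $\eta/w_j$ and raise $\ell_k$ by $(\eta+\eta^2)/w_k$. The weighted sum increases, and for small $\eta$ so does $\mathbb P(K)$, by Lemma A.1. If the opposite strict inequality holds, exchange the roles of $j$ and $k$.

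In the remaining case, rescale the weights so that $w_j=m_j$ and $w_k=m_k$. Take a continuous strictly increasing CDF $G$ and $\beta\in(0,1]$. Define the observable quantity
$$H=\tfrac12\big(\nu[V_j,V_k)+\beta\,\nu[V_j,V_{k-1})\big),$$
and set
$$\widehat\ell_j=\ell_j-\frac{\eta H}{m_j},\qquad\widehat\ell_k=\ell_k+\frac{(\eta+\eta^2)H}{m_k}.$$
The weighted sum increases by $\eta^2H$, which is positive without ties.

Put $r=\eta/m_j+(\eta+\eta^2)/m_k$ and $I=[\ell_j,\ell_k+r)$. Let $\nu'$ be the restriction of $\nu$ to $I$.

- If $V\in K$ and $V_k<\widehat\ell_k$, then $2H\le\nu'[V_j,1]+\beta\nu'[V_j,V_{k-1})$. This bound does not involve $V_k$.
- If $V_j<\ell_j$ and $V_k\ge\ell_k+r$, then $2H\ge\nu(I)+\beta\nu'[0,V_{k-1})$. This bound does not involve $V_j$, because $k-1>j$.

Use Lemma A.1(a) with the first bound and Lemma A.1(b) with the second. The net gain is at least $\frac\eta2\int_I\widetilde\gamma\,d\nu-C\eta^2\nu(I)$, where $C$ does not depend on $F$ and
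$$\widetilde\gamma(p)=\mu_k(V_j>p)+\beta\big\{\mu_j(V_{k-1}>p)-\mu_k(V_j\le p<V_{k-1})\big\}.$$

Both terms are continuous. The first is positive on $[\ell_j,\ell_k)$. At $p=\ell_k$, the expression in braces equals $\mu_j(V_{k-1}>\ell_k)>0$. Hence $\widetilde\gamma>0$ on $[\ell_j,\ell_k]$ for a small enough $\beta$. For all small $\eta$, it is then bounded below on $I$ by a fixed positive constant, and the net gain is nonnegative. ∎

### B.3 Proof of Theorem 3.3

Throughout, $K$ is the polytope of the KS band and $n$ is large. Constants depend only on $\delta$ unless stated otherwise. Let $\mathbb G_n$ be the empirical CDF of the $U_i$, let $\mathbb B_n(x)=\sqrt n(\mathbb G_n(x)-x)$, and let $\mathbb B$ be a Brownian bridge. Then $K$ is the event $\|\mathbb B_n\|_\infty\le\lambda_n$, where $\lambda_n=\sqrt n\,\epsilon_n\to\lambda\in(0,\infty)$.

We first build a reserve of confidence.

**Lemma B.1.** *Fix $t^*\in\mathbb R$. There is a randomized band with the same widths as the KS band that covers every $F$ with probability at least*
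$$1-\delta+n^{-18}\,\mathbf 1\{0.3\le F(t^*)\le0.7\}.$$

*Proof.* We first show that
$$\sigma_k^-(V_{k-2}>\ell_{k-1})\ge n^{-2}\qquad\text{for }n/5\le k\le4n/5. \tag{6}$$
Place one point at $\ell_k$, two in $(\ell_{k-1},\ell_k)$, $k-3$ in $[0,\ell_{k-2}]$, and $n-k$ in $[\ell_k,1]$. The density of this configuration is
$$\frac{n!}{(k-3)!\,2\,(n-k)!}\;\ell_{k-2}^{\,k-3}\;n^{-2}\,(1-\ell_k)^{n-k},$$
which is of order $\sqrt n$ by Stirling's formula.

Given this configuration, each outer group is an independent uniform sample on its interval. The conditional mean of each of its points $V_i$ lies in $[i/n-\epsilon_n,\,i/n]$. So $V\in K$ if each such point exceeds its conditional mean by an amount in $[0,\epsilon_n/2]$.

Within a group, these deviations are partial sums of centered exchangeable spacings. By the cycle lemma, exactly one cyclic rotation of the spacings makes all the partial sums nonnegative. Its maximum is the range of the original partial sums. That range is at most $\epsilon_n/2$ with probability bounded away from zero, by Donsker's theorem. Each group therefore succeeds with probability at least a constant times $1/n$. This proves (6).

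Together with reflection and $m_i^\pm\le n$, (6) gives
$$m_i^\pm\ge n^{-2},\qquad\mu_i^-(V_{i-2}>\ell_{i-1})\ge n^{-3},\qquad\mu_i^+(V_{i+3}<u_{i+1})\ge n^{-3} \tag{7}$$
for $n/5\le i\le4n/5$.

If $|m_i^+-m_i^-|>n^{-7}$ for some such $i$, use (3) with $a=n^{-10}/6$. The gain is at least $n^{-17}/12$ for every $F$, and we are done.

Otherwise choose $j$ uniformly from the integers $j_0=\lceil n/4\rceil,\dots,j_1=\lfloor3n/4\rfloor$. Perform the $(j,j+2)$-move with $G=\mathbf 1\{\cdot>t^*\}$, $\eta=n^{-12}$ and $\kappa=0$. Here $\nu$ is a unit mass at $p=F(t^*)$, or is zero if $p\in\{0,1\}$. Also $\tau\le2n^{-5}$ and $6n^3r^2\le24\eta n^{-5}$. By (4), the gain for index $j$ is at least
$$\eta\,\big(\gamma(p)-26n^{-5}\big)\,\mathbf 1\{\ell_j\le p<u_{j+2}\}.$$

For every $j$ we have $\gamma\ge0$. By (7), $\gamma\ge n^{-3}$ on $[\ell_j,\ell_{j+1}]\cup[u_{j+1},u_{j+2})$. As $j$ varies, these sets cover $J=[\ell_{j_0},u_{j_1+2})$, which contains $[0.3,0.7]$. For $p\in J$, the average gain is therefore at least
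$$\eta\,(n^{-3}-26n^{-4})/n\ge n^{-18}.$$
For $p\notin J$, every gain is nonnegative. ∎

**Step 1: Preliminaries.** The map $x\mapsto\mathbb P(\|\mathbb B_n\|_\infty\le x)$ is log-concave by the Brunn–Minkowski inequality, because its defining constraints are linear in $(V,x)$. It is bounded away from zero at $x=\lambda/4$. Hence
$$x\mapsto\mathbb P(\|\mathbb B_n\|_\infty\le x)\ \text{ is Lipschitz on }[\lambda/2,\infty),\text{ uniformly in }n. \tag{8}$$

Take $d=101$ and $x_i=i/102$ for $1\le i\le d$. Choose $t_i$ with $F_0(t_i)=x_i$. Let $\Gamma$ be the covariance matrix of $(\mathbb B(x_i))_i$, put $M=\Gamma^{-1/2}$, and define
$$\psi(u)=M\big(u\wedge x_i-ux_i\big)_i,\qquad Z=M\big(\mathbb B_n(x_i)\big)_i=n^{-1/2}\sum_{l=1}^n\psi'(U_l).$$
Then $M(v\cdot\psi(x_i))_i=v$ for every $v\in\mathbb R^d$, and $Z$ is bounded on $K$.

The Komlós–Major–Tusnády (1975) theorem gives a coupling with $\mathbb P(\|\mathbb B_n-\mathbb B\|_\infty>n^{-1/3})\le1/n$. Combining it with (8) and the symmetry $\mathbb B\mapsto-\mathbb B$ yields
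$$\mathbb E[\mathbf 1_KZ]=O(n^{-1/3}),\qquad\mathbb E[\mathbf 1_K(I_d-ZZ^\top)]\to A, \tag{9}$$
where $A$ is the corresponding expectation for $\mathbb B$.

The matrix $A$ is positive definite. To see this, fix a unit vector $e$ and let $\zeta=e\cdot M(\mathbb B(x_i))_i$, a standard normal variable. The function $h(z)=\mathbb P(\|\mathbb B\|_\infty\le\lambda\mid\zeta=z)$ is even and, by Anderson's inequality, nonincreasing in $|z|$. It vanishes for large $|z|$ and has mean $1-\delta$. Therefore
$$e^\top Ae=\mathbb E\big[(1-\zeta^2)(h(\zeta)-h(1))\big]>0.$$

**Step 2: The shrinkage band.** Let $\xi$ be independent noise with a fixed smooth even density $\rho$ supported in the unit ball. Set
$$X=\sqrt n\,M\big(\widehat F(t_i)-x_i\big)_i,\qquad Y=X+\xi .$$
Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $|y|\le1$ and zero on $|y|\ge2$. Let $R=n^{1/5}$, and let $b$ be a large constant to be chosen. Define
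$$\omega(y)=(1+|y|^2/b^2)^{-50},\qquad g(y)=-b^{-3}\omega(y)\chi(y/R)A^{-1}y,\qquad\kappa(y)=b^{-4}\omega(y)\chi(y/R).$$
For large $b$ we have $|g|\le1$ and $\kappa\le\lambda/4$.

For $|v|\le1$, the map $\varphi_v(u)=u+n^{-1/2}v\cdot\psi(u)$ is an increasing bijection of $[0,1]$. The shrinkage band at $t$ is
$$\varphi_{g(Y)}\Big(\big[\widehat F(t)-\epsilon',\ \widehat F(t)+\epsilon'\big]\cap[0,1]\Big),\qquad\epsilon'=\epsilon_n-\kappa(Y)/\sqrt n .$$

Reducing the radius shortens each KS interval by at least $\kappa(Y)/\sqrt n$. Applying $\varphi_{g(Y)}$ lengthens it by $O(|g(Y)|/n)$, which is $O(bR\,\kappa(Y)/n)$. So for fixed $b$ and large $n$,
$$\text{the shrinkage band is narrower than the KS band by at least }\frac{\kappa(Y)}{2\sqrt n}\text{ at every }t. \tag{10}$$

**Step 3: Its coverage.** Put $p_i=F(t_i)$ and $\theta=\sqrt n\,M(p_i-x_i)_i$. Since $\widehat F(t_i)=\mathbb G_n(p_i)$, we may regard $X$ as a function $X(U)$ of the uniform sample.

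The band covers $F$ whenever the points $\varphi_{g(Y)}^{-1}(U_l)$ have KS distance at most $\epsilon'$ from the uniform law. Call the probability of this event $\Pi$. Integrating over the value $y$ of $Y$ and changing variables gives
$$\Pi=\int\mathbb E\Big[\mathbf 1\{\|\mathbb B_n\|_\infty\le\lambda_n-\kappa(y)\}\;L_{g(y)}\;\rho\big(y-X(\varphi_{g(y)}U)\big)\Big]dy, \tag{11}$$
where $L_v=\prod_l\varphi_v'(U_l)$.

On $K$, the vector $X(\varphi_vU)-\theta$ is bounded uniformly over $|v|\le1$. So only a ball $|y-\theta|\le C_0$ contributes to (11). If $|\theta|>3R$, then $g$ and $\kappa$ vanish on this ball, and $\Pi=1-\delta$.

Suppose now that $|\theta|\le3R$, so that $p_i-x_i=O(n^{-3/10})$. Fix $y$ and write $v=g(y)$. We expand the three factors in (11), with constants that do not depend on $b$.

First, expanding the logarithm gives $L_v=1+v\cdot Z+O(|v|^2)$ on $K$.

Second, $L_v$ and $\rho$ are bounded on $K$. By (8), replacing the indicator by $\mathbf 1_K$ costs $O(\kappa(y))$.

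Third, $X(\varphi_vU)=X+MD$, where $D_i=\sqrt n(\mathbb G_n(q_i)-\mathbb G_n(p_i))$ and $q_i=\varphi_v^{-1}(p_i)$. The variable $\sqrt n|D_i|$ counts the points in an interval of length $O(|v|/\sqrt n)$. Thus
$$\mathbb E|D|=O(|v|),\qquad\mathbb E|D|^2=O(|v|^2+n^{-1/2}|v|).$$
Moreover $\mathbb ED_i=-v\cdot\psi(q_i)$, so $M\,\mathbb ED=-v+O(n^{-3/10}|v|)$.

Let $f=\mathbf 1_K\nabla\rho(y-X)$. Changing one observation moves $\mathbb B_n$ by at most $n^{-1/2}$. By (8), $\mathbb E[f\mid U_1=u]=\mathbb Ef+O(n^{-1/2})$ uniformly in $u$. Consequently
$$\mathbb E[D_if]=\sqrt n\int_{p_i}^{q_i}\mathbb E[f\mid U_1=u]\,du=\mathbb ED_i\,\mathbb Ef+O(n^{-1/2}|v|).$$

A Taylor expansion of $\rho$ now shows that the integrand in (11) equals
$$\mathbb E\Big[\mathbf 1_K\big\{(1+v\cdot Z)\rho(y-X)+v\cdot\nabla\rho(y-X)\big\}\Big]+O\big(\kappa(y)+|v|^2+n^{-3/10}|v|\big).$$
Let $\|\cdot\|_*$ denote the supremum over $|y-\theta|\le C_0$. Integrating by parts in $y$ gives
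$$\Pi-(1-\delta)=\mathbb E\big[\mathbf 1_K\{g(Y)\cdot Z-\operatorname{div}g(Y)\}\big]+O\big(\|\kappa\|_*+\|g\|_*^2+n^{-3/10}\|g\|_*\big).$$

Now expand $g$ about $\theta$. The vector $Y-\theta=M(\mathbb B_n(p_i))_i+\xi$ is bounded on $K$ and differs from $Z+\xi$ by $o(1)$ in $L^2$. Using (9) and the independence of the centered noise $\xi$, we obtain
$$\begin{aligned}
\Pi-(1-\delta)={}&-\operatorname{tr}\big(A\,\nabla g(\theta)\big)+o(\|\nabla g\|_*)\\
&+O\big(\|\kappa\|_*+\|g\|_*^2+n^{-3/10}\|g\|_*+\|\nabla^2g\|_*\big),
\end{aligned} \tag{12}$$
uniformly over $|\theta|\le3R$. Here $\nabla g$ is the Jacobian matrix.

If $|\theta|\le R/2$, the cutoff equals one on the ball, and
$$-\operatorname{tr}\big(A\nabla g(\theta)\big)=b^{-3}\omega(\theta)\Big(101-\frac{100|\theta|^2}{b^2+|\theta|^2}\Big)\ge b^{-3}\omega(\theta).$$
The function $\omega$ varies by a bounded factor on the ball. Hence $\|\kappa\|_*$, $\|g\|_*^2$ and $\|\nabla^2g\|_*$ are all $O(b^{-4}\omega(\theta))$. Also $\|\nabla g\|_*=O(b^{-3}\omega(\theta))$ and $n^{-3/10}\|g\|_*=O(n^{-1/10}b^{-3}\omega(\theta))$. Thus
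$$\Pi-(1-\delta)\ge b^{-3}\omega(\theta)\,\big(1-C/b-o(1)\big).$$
Fix $b>2C$. The right side is then positive for large $n$.

If $R/2<|\theta|\le3R$, every term on the right of (12) is $O(R^{-99})$. Hence $\Pi\ge1-\delta-O(n^{-99/5})$.

**Step 4: Combining the two bands.** With probability $1/n$, report the band of Lemma B.1 with $t^*=t_{51}$. Otherwise report the shrinkage band.

The first band always has coverage at least $1-\delta$. So does the second, except possibly when $R/2<|\theta|\le3R$. In that case $F(t_{51})=1/2+O(n^{-3/10})$, so the first band contributes a surplus of at least $n^{-19}$. This exceeds the deficit $O(n^{-99/5})$ for large $n$, which proves part 1.

Part 2 follows from Lemma B.1 and (10).

For part 3, suppose $\|F-F_0\|_\infty\le n^{-1/2}$, so that $|\theta|$ is bounded by a constant. For large $n$, with probability at least $1-\delta$, the shrinkage band is reported and $\|\mathbb B_n\|_\infty\le\lambda+1$. On this event $|Y|$ is bounded by a constant, so $\kappa(Y)$ is bounded below by a positive constant. Since $\sqrt n\,\epsilon_n\to\lambda$, (10) gives part 3. ∎
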